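# A Short Proof of Uniform Consistency Under the Generalized *k*-Triangle-Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wang and Spirtes (2021) says that the Very Conservative SGS algorithm is uniformly consistent for smooth nonparametric models under a generalized $k$-Triangle-Faithfulness Assumption. We give a short, self-contained proof in which one deterministic lemma handles all three kinds of error. Their assumption, as written, forces edges in triangles to have strength zero, so we also treat the weaker assumption of Wang (2023), which does not. There the same lemma gives uniform consistency once the test threshold is placed in a gap between the test statistics, and an example shows that arbitrary uniformly consistent tests do not suffice. Finally, a compactness argument gives uniform consistency of the estimated causal effects, under a hypothesis on histograms that the original proof also uses.

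## 1 Introduction

The Causal Markov and Faithfulness Assumptions do not allow causal structure to be estimated with uniform consistency (Robins et al., 2003). For linear Gaussian models, Kalisch and Bühlmann (2007) obtained uniform consistency from Strong Faithfulness, which excludes weak edges. Spirtes and Zhang (2014) admitted weak edges by introducing $k$-Triangle-Faithfulness and the Very Conservative SGS (VCSGS) algorithm. Wang and Spirtes (2021) carried this approach to nonparametric models. Their Theorem 3.3 says that the probability that VCSGS errs tends to zero uniformly.

Their proof separates three kinds of error. For two kinds and part of the third, it refers to the Gaussian arguments of Spirtes and Zhang. For the remaining case it constructs a sequence of models along which a certain dependence tends to zero. To reach a contradiction, the test must then accept independence with high probability, which uniform consistency of the test does not guarantee.

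We show instead that correctness of the output comes down to one test for each pair of variables. Inequality (2), Lemma 3.1 and the few lines proving Theorem 3.2 form a complete proof of their theorem, for arbitrary uniformly consistent tests and with an explicit bound.

That proof uses the fact that their assumption is degenerate as written, but the method does not depend on it. Theorem 3.4 applies the same lemma under the weaker assumption of Wang (2023, Chapter 2), with suitably chosen tests. Example 3.5 shows that some restriction on the tests is then necessary. Theorem 3.6 treats causal effects.

## 2 Basic Assumptions for Causal Discovery

### 2.1 DAGs and the Causal Markov Condition

Fix a set $\mathbf V$ of $d$ variables. A causal model $M=\langle P,G\rangle$ consists of a distribution and a directed acyclic graph (DAG) over $\mathbf V$. We write $Pa(Y)$ for the parents of $Y$ in $G$. We assume **causal sufficiency** and the **Causal Markov Assumption**, so that, given $Pa(Y)$, each $Y$ is independent of its other non-descendants.

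For each $G$, fix an order of $\mathbf V$ in which parents precede children. When $X$ precedes $Y$, put
$$\mathbf S_{XY}=Pa(Y)\setminus\{X\}.$$
If $X$ and $Y$ are non-adjacent, the Markov condition gives $X\perp Y\mid \mathbf S_{XY}$.

We call $\langle X,Z,Y\rangle$ a *triple* if $Z$ is adjacent to both $X$ and $Y$. It is a *collider* if $X\to Z\leftarrow Y$, and a *non-collider* otherwise. It is a *triangle* if $X$ and $Y$ are adjacent, and *unshielded* otherwise. Two DAGs entail the same conditional independences exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). A *pattern* represents such an equivalence class.

### 2.2 Faithfulness and *k*-Triangle-Faithfulness

Call a set $\mathbf U\subseteq\mathbf V\setminus\{X,Y\}$ **misleading** for a triple $\langle X,Z,Y\rangle$ of $G$ if

- the triple is a collider and $Z\in\mathbf U$, or
- the triple is a non-collider and $Z\notin\mathbf U$.

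Under Faithfulness, no misleading set makes $X$ and $Y$ independent. Triangle-Faithfulness (Zhang and Spirtes, 2008) asks for this only in triangles. The $k$-Triangle-Faithfulness Assumption asks that, in a triangle, the dependence of $X$ and $Y$ given a misleading set be at least $k$ times the strength of the edge between them. Section 3 gives its nonparametric forms.

### 2.3 The VCSGS Algorithm

A *hypothesis* is a statement $X\perp Y\mid\mathbf U$ with $\mathbf U\subseteq\mathbf V\setminus\{X,Y\}$. Each hypothesis is tested once. If it is accepted, we call $\mathbf U$ an *accepted set* for $X,Y$.

1. Start from the complete undirected graph on $\mathbf V$.
2. Delete $X-Y$ whenever $X,Y$ have an accepted set.
3. Consider each unshielded triple $\langle X,Z,Y\rangle$ of the result. If no accepted set for $X,Y$ contains $Z$, orient it as a collider. If all of them contain $Z$, mark it as a non-collider. Otherwise mark it as ambiguous.
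4. Apply these rules (Meek, 1995) as long as possible.
   - (a) If $X\to Z-Y$ is a marked non-collider, orient $Z\to Y$.
   - (b) If $X\to Z\to Y$ and $X-Y$, orient $X\to Y$.
   - (c) If $X\to Z\leftarrow Y$, $W-Z$, and $\langle X,W,Y\rangle$ is a marked non-collider, orient $W\to Z$.
5. Test the Markov condition for every pattern obtained by resolving the ambiguous triples. If all pass, declare the non-adjacencies *definite*.

Step 5 alters no edge and no mark on a triple. It tests each pattern through any fixed list of hypotheses that together express its Markov condition. For instance, $Y\perp\{X_1,\dots,X_m\}\mid\mathbf B$ splits into the hypotheses $X_i\perp Y\mid\mathbf B\cup\{X_1,\dots,X_{i-1}\}$.

## 3 The Nonparametric Case

Each variable takes values in $[0,1]$ or in a fixed finite set of reals. Densities are taken with respect to Lebesgue or counting measure. Following Wang and Spirtes, we assume the following for all $Y$ and all $\mathbf A\subseteq\mathbf V\setminus\{Y\}$, where $0<T<1$ and, without loss of generality, $L\ge1$.

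**TV Smoothness($L$):** $\|p_{Y|\mathbf a}-p_{Y|\mathbf a'}\|_1\le L\|\mathbf a-\mathbf a'\|_1$ for all values $\mathbf a,\mathbf a'$ of $\mathbf A$.

**NZ($T$):** $p_{Y|\mathbf A}\ge T$.

By the chain rule, the joint density of any $j$ variables is at least $T^j$. Put
$$\Delta_{X,Y|\mathbf U}(x_1,x_2,\mathbf u)=\|p_{Y|x_1,\mathbf u}-p_{Y|x_2,\mathbf u}\|_1 .$$
The *strength* of an edge is $e(X\to Y)=\max\Delta_{X,Y|\mathbf S_{XY}}$. Maxima and minima of $\Delta$ range over all its arguments.

**$k$-Triangle-Faithfulness ($k>0$).** For every triangle $\langle X,Z,Y\rangle$ of $G$ with $X\to Y$, and every $\mathbf U$ misleading for it:

- *min form* (Wang and Spirtes, 2021): $\min\Delta_{X,Y|\mathbf U}\ge k\,e(X\to Y)$;
- *max form* (Wang, 2023): $\max\Delta_{X,Y|\mathbf U}\ge k\,e(X\to Y)$.

Both sources allow one constant for each vertex, and we take $k$ to be the smallest. Let $\phi_{\min}\subseteq\phi_{\max}$ be the classes of models satisfying TV Smoothness($L$), NZ($T$) and the respective form. The class $\phi_{\min}$ is the class $\phi^{k,L,T}$ of Wang and Spirtes.

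### 3.1 Uniform consistency in inferring structure

Dependence is measured by
$$\epsilon_{X,Y|\mathbf U}=\|p_{X,Y,\mathbf U}-p_{X,\mathbf U}\,p_{Y|\mathbf U}\|_1=\mathbb E\,\|p_{Y|X,\mathbf U}-p_{Y|\mathbf U}\|_1, \tag{1}$$
which vanishes exactly when $X\perp Y\mid\mathbf U$. Since $p_{Y|\mathbf u}$ is an average over $x$ of the densities $p_{Y|x,\mathbf u}$, the norm inside the expectation is at most $\max\Delta_{X,Y|\mathbf U}$. So every edge $X\to Y$ satisfies
$$\epsilon_{X,Y|\mathbf S_{XY}}\le e(X\to Y). \tag{2}$$
This corresponds to the upper bound in Lemma 3.1 of Wang and Spirtes.

Tests based on an i.i.d. sample of size $n$ from $P$ are *uniformly consistent* over a class if, uniformly over that class,

- the probability of rejecting a true hypothesis is at most some $\alpha_n\to0$, and
- for each $\delta>0$, the probability of accepting a hypothesis with $\epsilon\ge\delta$ tends to $0$.

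Let $C(n,M)$ be the output of VCSGS. It **errs** if it contains an adjacency (kind I), a marked non-collider (kind II) or an orientation (kind III) that is not in $G$. A missing edge is not an error.

The following lemma adapts to fallible tests the soundness argument given for perfect oracles by Ramsey et al. (2006) and Spirtes and Zhang (2014, Section 3).

**Lemma 3.1.** *Suppose that $\mathbf S_{XY}$ is an accepted set for $X,Y$ whenever $X$ precedes $Y$ and either*

*(i) $X$ and $Y$ are non-adjacent in $G$, or*

*(ii) some accepted set for $X,Y$ is misleading for a triangle $\langle X,Z,Y\rangle$ of $G$.*

*Then the output does not err.*

*Proof.* By (i), every adjacency of the output is in $G$.

Let $\langle X,Z,Y\rangle$ be a triple examined in step 3, with $X$ preceding $Y$. It is also a triple of $G$. If $Z$ precedes $Y$, then the triple is a non-collider and $Z\in\mathbf S_{XY}$. If $Z$ follows $Y$, then it is a collider and $Z\notin\mathbf S_{XY}$. In both cases $\mathbf S_{XY}$ is not misleading.

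Step 2 found an accepted set for $X,Y$. If that set is misleading, then $\mathbf S_{XY}$ is accepted as well, by (i) or (ii). So some accepted set is not misleading. But step 3 labels a triple wrongly only when every accepted set is misleading. Hence step 3 makes no error.

Each rule of step 4 leads from statements true in $G$ to a statement true in $G$. For (a) this is the definition of a non-collider, and for (b) it is acyclicity. For (c), the edge $Z\to W$ would force $X\to W\leftarrow Y$ by acyclicity, contrary to the mark. ∎

**Theorem 3.2** (Wang and Spirtes, 2021, Theorem 3.3). *With any uniformly consistent tests,*
$$\sup_{M\in\phi_{\min}}P_M^n\big(C(n,M)\text{ errs}\big)\le\binom d2\alpha_n\longrightarrow0 .$$

*Proof.* Every triangle has a misleading set, either $\{Z\}$ or $\emptyset$. Taking $x_1=x_2$ in the min form therefore gives $e(X\to Y)=0$ for every edge in a triangle. By (2) and the Markov condition, $X\perp Y\mid\mathbf S_{XY}$ is true for every pair that lies in a triangle or is non-adjacent. With probability at least $1-\binom d2\alpha_n$, all these hypotheses are accepted, and Lemma 3.1 applies. ∎

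(Wang and Spirtes print rule 4(c) with a chain in place of the collider that appears in Spirtes and Zhang (2014) and Wang (2023). Theorem 3.2 holds for that version too: on the event just used the output has no triangle, so the rule never applies.)

**Triangles with edges of positive strength.** Requiring $x_1\ne x_2$ in the min form changes nothing for continuous $X$, because $\Delta\to0$ as $x_2\to x_1$. For discrete variables it gives a larger class. That class, and every class obtained by replacing minima with averages or maxima, lies in $\phi_{\max}$. To treat $\phi_{\max}$ we need two consequences of smoothness. The second uses binning, as in Neykov et al. (2021).

**Lemma 3.3.** *Assume TV Smoothness($L$) and NZ($T$).*

*(a) $\max\Delta_{X,Y|\mathbf U}\le (8dL/T)\,\epsilon_{X,Y|\mathbf U}^{1/d}$.*

*(b) There are estimators $\hat\epsilon$ such that, with probability tending to $1$ uniformly in $P$, every hypothesis has $|\hat\epsilon-\epsilon|\le r_n:=n^{-1/(d+3)}$.*

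*Proof.* (a) Let $D=\max\Delta_{X,Y|\mathbf U}\le2$ and $s=D/(8dL)$. The function $(x,\mathbf u)\mapsto\|p_{Y|x,\mathbf u}-p_{Y|\mathbf u}\|_1$ is $2L$-Lipschitz, and by the triangle inequality it is at least $D/2$ at some point. So it is at least $D/4$ on a box containing that point, with side $s$ in the continuous coordinates and the discrete coordinates fixed. This box has probability at least $(Ts)^{d-1}$. By (1), $\epsilon_{X,Y|\mathbf U}\ge (D/4)(Ts)^{d-1}\ge(Ts)^d$.

(b) For any distributions $P$ and $Q$, the triangle inequality gives
$$|\epsilon(P)-\epsilon(Q)|\le\|p_{X,Y,\mathbf U}-q_{X,Y,\mathbf U}\|_1+\|p_{X,\mathbf U}-q_{X,\mathbf U}\|_1+\|p_{\mathbf U}(p_{Y|\mathbf U}-q_{Y|\mathbf U})\|_1 .$$
The last term is at most $\|p_{Y,\mathbf U}-q_{Y,\mathbf U}\|_1+\|p_{\mathbf U}-q_{\mathbf U}\|_1$. Hence $|\epsilon(P)-\epsilon(Q)|\le4\|P-Q\|_1$.

Cut $[0,1]$ into $m=\lceil n^{1/(d+2)}\rceil$ equal bins, leaving discrete variables as they are. Let $\bar P$ be the distribution of the binned variables, let $\hat P$ be its empirical version, and set $\hat\epsilon=\epsilon(\hat P)$. There are $O(m^d)$ cells, so Cauchy–Schwarz gives $\mathbb E\|\hat P-\bar P\|_1=O(\sqrt{m^d/n})$.

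For continuous $X$, factor the density of the other variables given $X=x$ by the chain rule. Changing $x$ in one factor at a time shows that this density is $dL$-Lipschitz in $x$ in $L^1$. So redrawing $X$ from its marginal distribution within its bin moves $P$ by at most $dL/m$. Markov kernels contract $L^1$ distances, so redrawing all continuous variables in turn gives a distribution $Q$ with $\|P-Q\|_1\le d^2L/m$.

The density of $Q$ is the $\bar P$-probability of the cell times a product of within-bin densities, one for each variable. These factors integrate out of (1), so $\epsilon(Q)=\epsilon(\bar P)$. Therefore
$$\mathbb E|\hat\epsilon-\epsilon(P)|\le 4\,\mathbb E\|\hat P-\bar P\|_1+4d^2L/m=O(n^{-1/(d+2)}).$$
Markov's inequality and a union bound finish the proof. ∎

**Gap tests.** We use the familiar device of finding an empty scale by pigeonhole. Let $N$ be the number of hypotheses. For $n\ge2$, put $t_0=r_n$ and $t_{j+1}=t_j^{1/(d+1)}$. One of the $N+1$ disjoint intervals $(t_j,t_{j+1}]$, $0\le j\le N$, contains none of the $N$ statistics $\hat\epsilon$. Take the first such $j$, and accept exactly the hypotheses with $\hat\epsilon\le t_j$. These tests require no knowledge of $k$, $L$ or $T$.

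**Theorem 3.4.** *The gap tests are uniformly consistent over $\phi_{\max}$, and with these tests*
$$\lim_{n\to\infty}\ \sup_{M\in\phi_{\max}}P_M^n\big(C(n,M)\text{ errs}\big)=0 .$$

*Proof.* Work on the event of Lemma 3.3(b). Every true hypothesis is accepted, and every accepted hypothesis has $\epsilon\le2t_j\le2t_N\to0$. This gives uniform consistency of the tests and case (i) of Lemma 3.1.

For case (ii), let $\mathbf U$ be an accepted misleading set. We chain the bounds as in Lemma 3.2 of Wang and Spirtes. By (2), the max form and Lemma 3.3(a),
$$\hat\epsilon_{X,Y|\mathbf S_{XY}}\le t_j+e(X\to Y)\le t_j+\frac1k\max\Delta_{X,Y|\mathbf U}\le t_j+\frac{8dL}{kT}(2t_j)^{1/d}.$$
Since $t_j\le t_N\to0$, the right side is at most $t_j^{1/(d+1)}=t_{j+1}$ once $n$ exceeds a bound depending only on $d,k,L,T$. No statistic lies in $(t_j,t_{j+1}]$, so $\mathbf S_{XY}$ is accepted. Lemma 3.1 applies. ∎

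**Example 3.5** (arbitrary tests do not suffice on $\phi_{\max}$). Let $\mu$ be uniform on $\{-1,1\}$, or on $[-1,1]$, which can be rescaled to $[0,1]$. Put $a=\int|x|\,d\mu$ and $b=\int x^2d\mu$. Let $G$ consist of $X\to Y$ and $X\to Z\leftarrow Y$. For small $\theta>0$, let $P$ have density
$$1+\theta z(x+y)+2\theta^2xy$$
with respect to $\mu^3$. Direct computation gives
$$e(X\to Y)=4a\theta^2,\qquad \Delta_{X,Y|Z}(1,-1,z)=\frac{2a\theta^2(2-z^2)}{1-\theta^2z^2}\ge2a\theta^2,$$
$$e(X\to Z)=2a\theta+O(\theta^3),\qquad \Delta_{X,Z|\emptyset}(1,-1)=2a\theta,$$
and the second line also holds with $Y$ in place of $X$. So for small $\theta$ the model lies in $\phi_{\max}$ with $k=1/2$, $L=1$ and $T=1/4$. In the binary case it even satisfies the min form restricted to $x_1\ne x_2$. Moreover,
$$\epsilon_{X,Y|Z}=(2-b)a^2\theta^2,\qquad \epsilon_{X,Y|\emptyset}=2a^2\theta^2,$$
and the other four dependences are $a^2\theta+O(\theta^3)$.

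Put $\theta_n=r_n^{1/3}$, and accept a hypothesis when $\hat\epsilon\le(2-b/2)a^2\theta_n^2$. By Lemma 3.3(b), these tests are uniformly consistent. Yet under the model with $\theta=\theta_n$, with probability tending to $1$ they accept $X\perp Y\mid Z$ and nothing else. VCSGS then marks the collider at $Z$ as a non-collider.

### 3.2 Uniform consistency in inferring causal effects

**Edge Estimation Algorithm.** If step 5 does not declare the non-adjacencies definite, return "Unknown" for every vertex. (Wang and Spirtes use this clause in their proof.) Otherwise, consider each $Y$ all of whose edges in $C(n,M)$ are oriented, and let $\mathbf B$ be its parent set there. Return the ratio of histograms
$$\hat p(y\mid\mathbf b)=\hat p_{Y,\mathbf B}(y,\mathbf b)/\hat p_{\mathbf B}(\mathbf b),$$
taken to be $0$ where the denominator vanishes. Return "Unknown" for the other vertices.

The error of the output is
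$$\mathrm{dist}=\max_Y\ \sup_{\mathbf v}\ \big|\hat p(y\mid\mathbf b)-p(y\mid pa(Y))\big|,$$
where $y$, $\mathbf b$ and $pa(Y)$ are read from the joint value $\mathbf v$ of $\mathbf V$, and "Unknown" contributes $0$. Wang and Spirtes also discard estimates that violate smoothness, which can only decrease this error.

We need the following hypothesis on a class of models.

**(H)** The densities are continuous. For each $\mathbf A\subseteq\mathbf V$, the histogram $\hat p_{\mathbf A}$, with finitely many bins depending only on $n$, satisfies $\|\hat p_{\mathbf A}-p_{\mathbf A}\|_\infty\to0$ in probability, uniformly over the class.

This holds for discrete variables. It also holds for densities with a common Lipschitz constant, if the bins shrink slowly enough. Wang and Spirtes use (H) as a consequence of TV Smoothness. We state it separately because, as shown after the proof, it does not follow and cannot be dropped.

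**Theorem 3.6.** *Let $\Phi\subseteq\phi_{\max}$ satisfy (H). Use the gap tests or, if $\Phi\subseteq\phi_{\min}$, any uniformly consistent tests. Then for every $\delta>0$,*
$$\lim_{n\to\infty}\ \sup_{M\in\Phi}P_M^n(\mathrm{dist}>\delta)=0 .$$

*Proof.* For fixed $n$, a histogram has only finitely many possible values. By (H), for each $\eta>0$ and large $n$, every density in $\Phi$ is within $\eta$ of one of them. So these densities form a totally bounded set in the supremum norm.

Suppose the conclusion fails along sample sizes $n_i\to\infty$ and models $M_i\in\Phi$ with densities $p_i$. There are finitely many DAGs, lists of test results and outputs. Passing to a subsequence, we may therefore assume that:

- all $M_i$ have the same DAG $G$;
- $p_i$ converges uniformly to a continuous density $q\ge T^d$;
- with probability at least some $\lambda>0$, the tests return one fixed list of results, VCSGS returns one fixed output $O$, and $\mathrm{dist}>\delta$.

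By Theorem 3.2 or 3.4, $O$ does not err for $G$. Step 5 passes, since $\mathrm{dist}>0$. Each accepted hypothesis has $\epsilon(p_i)\to0$, by uniform consistency of the tests, and so is true of $q$, by continuity of $\epsilon$.

As in Spirtes and Zhang (2014, Lemma 1), let $G'$ be the subgraph of $G$ with just the adjacencies of $O$. All orientations and marked non-colliders of $O$ hold in $G'$. Resolving the ambiguous triples as in $G'$ thus gives the pattern of $G'$, which step 5 tested and passed. So $q$ is Markov to $G'$.

Let $Y$ receive an estimate. Its parent set in $G'$ is $\mathbf B\subseteq Pa(Y)$, and $Pa(Y)$ contains no descendant of $Y$ in $G'$. Hence
$$q(y\mid\mathbf b)=q(y\mid pa(Y)),$$
and by continuity this holds at every point. The marginals of $q$ are bounded above and away from zero. So by (H), $\hat p(y\mid\mathbf b)$ converges uniformly in probability to the left side, while $p_i(y\mid pa(Y))$ converges uniformly to the right side. The probability that the output is $O$ and $\mathrm{dist}>\delta$ therefore tends to $0$, a contradiction. ∎

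To see that (H) cannot be dropped, take $d=1$. TV Smoothness is then vacuous, and the conclusion is exactly uniform consistency of the histogram. The densities $1+(1-T)\cos(2\pi jy)$, $j\ge1$, satisfy NZ($T$) and are pairwise at distance at least $1-T$ in the supremum norm. By the first paragraph of the proof, the conclusion fails for them.

## 4 Discussion

VCSGS is correct as soon as the tests accept $\mathbf S_{XY}$ for every non-adjacent pair, and for every pair for which they accept a misleading set. Under the assumption of Wang and Spirtes, these are true hypotheses, so their theorem reduces to a union bound. Under the max form they are only nearly true, and a threshold placed in a gap ensures that they are still accepted. For causal effects, passing to a limit distribution replaces the partition of the models into cases and the bounds on the strengths of missed edges.

We have kept the number of variables fixed, and in the worst case the gap threshold tends to zero very slowly. We leave open whether tests with useful rates can satisfy the condition of Lemma 3.1, and whether a similar lemma holds without causal sufficiency.
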